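\documentclass[twocolumn,english,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remrk}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{The Optimal Error Probability of Subexponentially Many
Decoding Attempts for Reed-Solomon Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Reed-Solomon (RS) code can be decoded beyond half its minimum distance by running an errors-and-erasures decoder with $M$ fixed erasure patterns. For the $m$-ary symmetric channel, Nguyen, Pfister and Narayanan found the best error exponent of this scheme. We find the best error probability itself, up to a factor $1+o(1)$, whenever $M$ is subexponential in the length $N$. We assume that the code rate is bounded away from $0$ and $1$, and that the symbol error rate lies between zero and half the relative distance, bounded away from both. The converse rests on a correlation inequality. Explicit patterns attain the optimum when $M\to\infty$ and $\log M=o(N^{1/3})$. For exponential $M$, away from the ends of the range of the known formula, we obtain the optimum up to a constant factor. For errors driven by an irreducible aperiodic finite Markov chain, under a similar condition on the error rate, we determine the exponent to first order in $(\log M)/N$.
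\end{abstract}

\section{Introduction}

A simple way to get more out of an algebraic decoder for Reed-Solomon (RS) codes is to call it many times, erasing different positions each time. Generalized minimum distance decoding \cite{Forney} and successive error-and-erasure decoding \cite{Lee} work in this way. The basic design problem is to choose the best $M$ erasure patterns.

Nguyen, Pfister and Narayanan \cite{NPN,NPNj} treated this as a lossy source coding problem and applied the rate-distortion exponent (RDE) of Blahut and Marton \cite{Blahut,Marton}. For an $(N,K)$ code on the $m$-ary symmetric channel ($m$-SC), Theorem~1 of \cite{NPN} gives the best exponent $F$ in closed form, so that the least error probability is $2^{-F+o(N)}$. Later work studies reliability thresholds for several trials \cite{Senger}, randomly guessed erasures in the sum-rank metric \cite{Jerkovits}, and test patterns for Chase decoding \cite{Berman,Janz}.

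The exponent has a limitation. If $M$ is polynomial in $N$, or just subexponential, the entire gain over one attempt is hidden in the factor $2^{o(N)}$. The refined source coding results of Kostina and Verd\'u \cite{KV} and Tan \cite{Tan} do not resolve this. Their expansions concern positive rates and a fixed error probability, and determine the codebook size at best up to a constant factor.

This paper sharpens the theorem of \cite{NPN}. Under the nondegeneracy condition (\ref{eq:reg}) below, and for $M\to\infty$, the least error probability has order
\[
(\log M)^{\alpha/2}N^{-1/2}\,2^{-F}
\]
with an explicit $\alpha$. Our main result is its exact asymptotic value when $\log M=o(N)$, including the case of fixed $M$. When $M\to\infty$ in this range, a fraction $\sqrt{(N-K)/(N+K)}+o(1)$ of the attempts suffices to match the average error probability of the random patterns of \cite{NPN}. If also $\log M=o(N^{1/3})$, optimal patterns can be written down explicitly. For $\log M$ proportional to $N$ we do not determine the constant.

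Markov sources in the large-distortion regime were left open in \cite{NPN}. We compute the first-order term of the exponent there for finite-state error processes, under the assumptions of Section~\ref{sec:memory}. Throughout, optimality refers to bounded-distance attempts with patterns fixed in advance. Algebraic list decoders such as \cite{GS} are outside this class.

Section~\ref{sec:model} fixes the model and recalls the known exponent. Section~\ref{sec:approach} proves the inequality behind our converse, and Section~\ref{sec:compute} uses it to compute the optimal error probability. Section~\ref{sec:memory} treats channels with memory, and Section~\ref{sec:conclusion} concludes.

\section{Multiple Errors-and-Erasures Decoding}\label{sec:model}

Take an $(N,K)$ RS code over $\mathbb{F}_m$ with $m\ge N$, and put $D=N-K$ and $\delta=D/N$. Let $E$ be the set of positions received in error. An erasure pattern is a set $S$ of positions. The attempt with $S$ returns the transmitted codeword exactly when $2|E\setminus S|+|S|\le D$. In terms of the \emph{gain} $G(S)=2|E\cap S|-|S|$, this condition has the two equivalent forms
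\begin{equation}\label{eq:success}
G(S)\ge 2|E|-D,\qquad |E\triangle S|\le D-|E|.
\end{equation}
For a set $\cB$ of patterns, let $p_e(\cB)$ be the probability that all attempts fail. Let $p_e^*(M)$ be its minimum over $|\cB|\le M$, and write $R=\log M$.\footnote{Logarithms, the binary entropy $H$ and the binary divergence $D_{KL}$ are in base 2. The threshold in \cite{NPN} is $N-K+1$, with a strict inequality.}

On the $m$-SC, each position lies in $E$ independently with probability $\bar p=1-p$. For $0<R<NH(\delta)$, define $t\in(\delta/2,\delta)$, $y$ and $F$ by
\begin{equation}\label{eq:F}
\begin{gathered}
y=\delta-t,\qquad H(t)-H(y)=R/N,\\
F=N\,D_{KL}(t\,\|\,\bar p).
\end{gathered}
\end{equation}
This $F$ is the exponent of \cite[Thm.~1]{NPN}.

All parameters may vary as $N\to\infty$. When $M\to\infty$ on the $m$-SC we assume that, for a fixed $\gamma>0$,
\begin{equation}\label{eq:reg}
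y\ge\gamma,\qquad \delta\le1-\gamma,\qquad \gamma\le\bar p\le t-\gamma .
\end{equation}
Implied constants may depend on $\gamma$. If $R=o(N)$, then $t$ and $y$ are both $\delta/2+o(1)$. In that case (\ref{eq:reg}) only keeps the code rate away from $0$ and $1$, and $\bar p$ away from the ends of $(0,\delta/2)$.

\section{Correlation Inequality Approach}\label{sec:approach}

Let $P_w=\Pr(|E|=w)$. Given $|E|=w$, let $u_w$ be the probability that all attempts fail, and let $q_w(s)$ be the probability that a given pattern of size $s$ succeeds. Then $p_e=\sum_wP_wu_w$. Put $\Lambda=\sum_{S\in\cB}q_w(|S|)$. The union bound gives $u_w\ge1-\Lambda$, while independent random patterns give $u_w\le e^{-\Lambda}$ on average. These are the usual counting and random coding bounds \cite{KV}. The sum over $w$ turns out to be dominated by weights with $\Lambda=\Theta(1)$, so an exact result must close the gap between them.

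Fix $w$ and put $k=2w-D$. Say that $S$ \emph{catches} a set $U$ if
\[
|U\cap S|\ge n_S:=\lceil(|S|+k)/2\rceil .
\]
For $|U|=w$ this is the success condition (\ref{eq:success}). With $k$ held fixed, it is an increasing property of $U$.

Harris's inequality \cite{Harris} states that, under a product measure, the probability of an intersection of decreasing events is at least the product of their probabilities. A uniform $w$-set does not have a product law. Passing to independent positions changes its size by about $\sqrt N$, which is too much once $k$ is of order $\sqrt N$. We therefore make only a small part of the set independent. Exposure in two rounds is a standard device for random graphs \cite{JLR}. Here the second round has to be small enough to preserve $\Lambda$, and large enough that no single pattern is likely to succeed given the first round.

\begin{lemma}\label{lem:poisson}
Fix $\gamma>0$. Suppose that $\gamma N\le w\le(\frac12-\gamma)N$, $k\to\infty$ and $k/N\to0$. Uniformly over all sets $\cB$ of patterns with sizes in $[k,k/\gamma]$,
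\[
u_w\ge e^{-\Lambda}-o(1+\Lambda).
\]
\end{lemma}

\begin{IEEEproof}
Let $L=\lceil (N/k)\min(k,N/k)^{1/5}\rceil$. Then $L\to\infty$ and
\begin{equation}\label{eq:L}
L=o(N),\qquad Lk/N\to\infty,\qquad L^{2/3}k/N\to0 .
\end{equation}
Let $U$ be a uniform $(w-L)$-set. Form $B$ by taking each position outside $U$ independently with probability
\[
\omega=(L+L^{2/3})/(N-w+L).
\]
Given $\ell=|B|$, the set $U\cup B$ is uniform of size $v=w-L+\ell$. Given $U\cup B$, the set $B$ is a uniform $\ell$-subset of it. Call $\ell$ \emph{good} if $L\le\ell\le L+2L^{2/3}$. By Chebyshev's inequality, $\ell$ is good with probability $1-o(1)$.

\emph{Step 1.} Let $\xi_S=\Pr(S\text{ catches }U\cup B\mid U)$. By monotonicity, the probability that no pattern catches $U\cup B$ is at most $u_w+\Pr(\ell<L)$. By Harris's inequality given $U$, it is at least $\Ex\prod_S(1-\xi_S)$. Since $0\le e^{-\xi}-(1-\xi)\le\xi^2$ on $[0,1]$, the product is at least $e^{-\sum\xi_S}-\sum\xi_S^2$. Jensen's inequality now gives
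\[
u_w\ge\exp\Big(-\sum_S\Ex\xi_S\Big)-\sum_S\Ex\xi_S^2-o(1).
\]
It remains to show, uniformly in $s=|S|$, that $\Ex\xi_S\le(1+o(1))q_w(s)$ and $\Ex\xi_S^2=o(q_w(s))$.

\emph{Step 2.} Let $f_v$ be the probability that $S$ catches a uniform $v$-set. It is nondecreasing in $v$, and $f_w=q_w(s)$. Deleting a random element of a $(v+1)$-set shows that $f_v\ge(1-\frac{s}{v+1})f_{v+1}$. Hence, for large $N$,
\[
f_{w-L+\ell}\le Xf_w,\quad X=e^{\epsilon(\ell-L)^+},\quad \epsilon=\frac{2k}{\gamma^2N}.
\]
By (\ref{eq:L}), $X=1+o(1)$ for good $\ell$, and
\[
\Ex X^2\le1+e^{(L+L^{2/3})(e^{2\epsilon}-1)-2\epsilon L}=2+o(1).
\]
By the Cauchy-Schwarz inequality, the event that $\ell$ is not good and $S$ catches $U\cup B$ has probability $o(f_w)$. It follows that $\Ex\xi_S\le(1+o(1))f_w$.

\emph{Step 3.} Let $B'$ be an independent copy of $B$ given $U$. Then $\Ex\xi_S^2$ is the probability that $S$ catches both $U\cup B$ and $U\cup B'$. Condition on a good $\ell$ and on $S$ catching $U\cup B$. By Step~2, it suffices to show that $S$ then catches $U\cup B'$ with probability $o(1)$.

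Let $n=|(U\cup B)\cap S|$. For $j\ge s/2$ and large $N$, the ratio of the hypergeometric probabilities of $n=j+1$ and $n=j$ is
\[
\frac{(s-j)(v-j)}{(j+1)(N-v-s+j+1)}\le\frac{v}{N-v-s}\le1-\gamma .
\]
So under our conditioning, $n-n_S$ has a uniformly geometric tail.

Put $J=Ls/N$. Then $J\to\infty$ and $J=o(s)$. Given $n\in[s/2,s]$, the variable $|B\cap S|$ is hypergeometric. Its mean $\ell n/v$ lies in $[(1+2\gamma)J,\,2J/\gamma]$ for large $N$, and its variance is at most its mean. Thus, with probability $1-o(1)$,
\[
(1+\gamma)J\le|B\cap S|\le3J/\gamma .
\]
In that case $|S\setminus U|\le(\frac12+o(1))s$. The binomial variable $|B'\cap S|$ then has mean $\omega|S\setminus U|\le J$, so it is at most $(1+\gamma/2)J$ with probability $1-o(1)$. Therefore, with probability $1-o(1)$,
\[
|(U\cup B')\cap S|\le n-\gamma J/2<n_S ,
\]
as required.
\end{IEEEproof}

\section{Computing the Optimal Error Probability}\label{sec:compute}

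This section concerns the $m$-SC. We first let $M\to\infty$, then give explicit patterns, and finally treat fixed $M$.

\subsection{A growing number of attempts}

Assume (\ref{eq:reg}) and $M\to\infty$. Define $\kappa=N(t-y)$ and
\[
\lambda=\frac{(1-t)(1-y)}{ty},\quad
\theta=\frac{tp}{(1-t)\bar p},\quad
\alpha=\frac{\log\theta}{\log\lambda}.
\]
Both $\lambda$ and $\theta$ lie in $[1+\gamma,\gamma^{-2}]$. On $[\delta/2,t]$, the derivative of $H(x)-H(\delta-x)$ is $\log(1+\frac{1-\delta}{x(\delta-x)})=\Theta(1)$, so $\kappa=\Theta(R)$. Next, put
\begin{gather*}
c=\frac{1-y}{y}\sqrt{\frac{t(1-t)}{2\pi(1-\delta)\kappa}},\qquad
z_w=c\,\lambda^{Nt-w},\\
A=\frac{c^{-\alpha}\,2^{-F}}{\sqrt{2\pi Nt(1-t)}},\qquad
\Phi(a)=A\sum_{w\in\mathbb Z}z_w^{\alpha}e^{-az_w}.
\end{gather*}
The $z_w$ form a geometric progression. So the last sum is $\Theta(1)$ for $a$ in a compact subset of $(0,\infty)$.

The best pattern size and an associated variance are
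\[
s^*=\frac{\kappa}{1-2y},\qquad V=y(1-y)s^*\Big(1-\frac{s^*}{N}\Big).
\]
Here $1-s^*/N=(1-\delta)/(1-2y)\ge\gamma$, so $V=\Theta(\kappa)$. Let $s_0$ be an integer nearest to $s^*$ among those with the parity of $D$. Let $\cW$ be the set of integers $w$ with $|w-Nt|\le\kappa^{1/4}$.

\begin{lemma}\label{lem:single}
Uniformly in $w\in\cW$ and $0\le s\le N$, we have $P_w=(1+o(1))Az_w^\alpha$ and
\begin{equation}\label{eq:single}
\frac{Mq_w(s)}{z_w}=\nu_s\,e^{-(1-2y)^2(s-s^*)^2/(8V)}+o(1),
\end{equation}
where $\nu_s=1$ if $s-D$ is even and $\nu_s=y/(1-y)<1$ otherwise.
\end{lemma}

\begin{IEEEproof}
Let $r=D-w$. Stirling's formula and a first-order expansion at $w=Nt$ give the formula for $P_w$, and also
\begin{equation}\label{eq:stirling}
M\binom Nr\Big/\binom Nw=(1+o(1))\sqrt{\frac{t(1-t)}{y(1-y)}}\;\lambda^{Nt-w}.
\end{equation}
Let $Y_i$ be the number of elements of $S$ in a uniform $(r-i)$-set. Counting the possible sets $E\triangle S$ in (\ref{eq:success}) gives
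\[
\binom Nw q_w(s)=\sum_{i=0}^r\binom N{r-i}\Pr\Big(Y_i=\frac{s+r-i-w}{2}\Big).
\]
Only terms with $i\equiv s-D\pmod 2$ are nonzero. The ratio $\binom N{r-i}/\binom Nr$ is at most $(r/(N-r))^i$. Hence the terms with $i>\kappa^{1/4}$ total $o(\kappa^{-1/2})\binom Nr$. For $i\le\kappa^{1/4}$ the ratio is $(1+o(1))(y/(1-y))^i$, and the required value of $Y_i$ differs from $\Ex Y_i$ by
\[
d=(1-2y)(s-s^*)/2+O(\kappa^{1/4}).
\]

If $|s-s^*|>\kappa^{2/3}$, Hoeffding's inequality \cite{Hoeffding} bounds its probability by $e^{-2d^2/s}=e^{-\Omega(\kappa^{1/3})}$. (For $s=0$ the probability is zero.) Both sides of (\ref{eq:single}) are then $o(1)$.

Otherwise $Y_i$ has variance $(1+o(1))V$. The local central limit theorem holds uniformly for hypergeometric laws with diverging variance \cite{Pitman}. So the probability is $(2\pi V)^{-1/2}(e^{-d^2/(2V)}+o(1))$. The sum of $(y/(1-y))^i$ over the admissible $i\ge0$ is $\nu_s(1-y)^2/(1-2y)$. Multiplying these factors by (\ref{eq:stirling}) gives (\ref{eq:single}).
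\end{IEEEproof}

\begin{lemma}\label{lem:sum}
Let $\cB$ consist of patterns of size $s_0$. It may be random, in which case $u_w$ and $p_e$ denote averages. Suppose that, for each fixed $C$,
\begin{equation}\label{eq:hyp}
u_w\le(1+o(1))\,e^{-(1-o(1))z_w}
\end{equation}
uniformly over $w\in\cW$ with $z_w\le C\kappa$. Then $p_e\le(1+o(1))\Phi(1)$.
\end{lemma}

\begin{IEEEproof}
Let $w_1$ be the least integer with $z_{w_1}\le C\kappa$. Then $0<Nt-w_1=O(\log\kappa)$, so $w_1\in\cW$. By Lemma~\ref{lem:single}, the weights $w\ge w_1$ in $\cW$ contribute at most $(1+o(1))\Phi(1)$. The weights above $\cW$ contribute $o(A)$, because $P_{w+1}\le P_w/\theta$ for $w\ge Nt$. No attempt fails when $w\le(D-s_0)/2$.

The remaining weights lie below $w_1$ and within $(\kappa+s_0)/2$ of $Nt$. Since $P_{w-1}\le\theta P_w$ for $w\le Nt$, their total probability is at most $Ae^{C'\kappa}$, where $C'$ does not depend on $C$. Adding errors preserves failure, so for these weights $u_w\le u_{w_1}\le e^{-C\kappa/(2\lambda)}$. For a large enough fixed $C$, they contribute $o(A)$.
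\end{IEEEproof}

\begin{thm}\label{thm:main}
On the $m$-SC, assume (\ref{eq:reg}) and $M=2^R\to\infty$. Then
\[
p_e^*(M)=\Theta\big(R^{\alpha/2}N^{-1/2}\,2^{-F}\big).
\]
If in addition $R=o(N)$, then
\begin{equation}\label{eq:main}
p_e^*(M)=(1+o(1))\frac{c^{-\alpha}\,2^{-F}}{\sqrt{2\pi Nt(1-t)}}
\sum_{w\in\mathbb Z}z_w^{\alpha}e^{-z_w},
\end{equation}
and $M$ independent uniform patterns of size $s_0$ attain (\ref{eq:main}) on average.
\end{thm}

\begin{IEEEproof}
For the random patterns, $u_w=(1-q_w(s_0))^M$ by symmetry. Lemma~\ref{lem:single} gives (\ref{eq:hyp}), so $p_e^*(M)\le(1+o(1))\Phi(1)$ by Lemma~\ref{lem:sum}.

Now let $\cB$ be any set of at most $M$ patterns. By Lemma~\ref{lem:single}, $\Lambda\le(1+o(1))z_w$ on $\cW$. Apply the union bound at the weight with $1/(2\lambda)<z_w\le1/2$. This gives $p_e(\cB)=\Omega(A)$, and the first claim follows because $c=\Theta(R^{-1/2})$.

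Let $R=o(N)$ and fix $Z>1$. The weights with $1/Z\le z_w\le Z$ are bounded in number and lie in $\cW$. For them, $k=(1+o(1))\kappa$ and $w/N=\delta/2+o(1)$. Patterns of size below $k$ never succeed. By (\ref{eq:single}), those of size above $2s^*$ have total success probability $o(1)$. The others have size at most $3k/\gamma$, so Lemma~\ref{lem:poisson} applies to them with $\gamma/3$ in place of $\gamma$. Thus $u_w\ge e^{-z_w}-o(1)$, and
\[
\frac{p_e(\cB)}{A}\ge\sum_{1/Z\le z_w\le Z}z_w^\alpha e^{-z_w}-o(1).
\]
The omitted part of the series tends to zero as $Z\to\infty$, uniformly in $N$. This proves (\ref{eq:main}).
\end{IEEEproof}

\begin{remrk}\label{rem:inverse}
Let $R=o(N)$, and let $a$ stay in a compact subset of $(0,\infty)$. Using $\lfloor aM\rfloor$ patterns, with $t$ unchanged, multiplies the expected number of successes by $a+o(1)$. The same proof then gives $p_e^*(\lfloor aM\rfloor)=(1+o(1))\Phi(a)$. Since $-\Phi'(a)=\Theta(A)$, the least number of attempts that reaches error probability $\Phi(1)$ is $(1+o(1))M$. In this range, this sharpens the inverse result \cite[Thm.~2]{NPN}.
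\end{remrk}

\begin{remrk}
The patterns of \cite{NPN} erase each position independently with probability $s^*/N$. Their size is asymptotically normal with variance $V/(y(1-y))$, and its parity is asymptotically uniform and independent of this limit. So the average of (\ref{eq:single}) is $a+o(1)$, where
\[
a=\frac{1}{2(1-y)}\Big(1+\frac{(1-2y)^2}{4y(1-y)}\Big)^{-1/2}=\sqrt{\frac{y}{1-y}}.
\]
The average error probability of that ensemble is therefore at least $(1-o(1))\Phi(a)$. For $R=o(N)$ we have $a^2=\frac{N-K}{N+K}+o(1)$, and by Remark~\ref{rem:inverse} optimal patterns do as well with $(a+o(1))M$ attempts. At code rate $239/255$, the limit of $a$ is about $0.18$.
\end{remrk}

\begin{remrk}
Theorem~\ref{thm:main} also holds for the frame error rate when the nearest listed codeword is chosen. Weights above $N(t+\gamma/2)$ have probability $o(A)$. For a smaller weight $w$, a competing codeword agrees with the received word on some set $T$ of $N-w$ positions, with $|T\setminus E|<K$. It is determined by $K$ positions of $T$ that include $T\setminus E$. It must then match $D-w\ge\gamma N/2$ independent uniform nonzero error values. Summing over $T$, a competitor exists with probability at most $2^N(m-1)^{-\gamma N/2}=o(A)$.
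\end{remrk}

\subsection{Explicit erasure patterns}

We use graphs of polynomials, a set system familiar from \cite{KS,NW}. Choose a prime $n$ in $[N/(2s_0),N/s_0]$, and identify $\{0,\dots,s_0-1\}\times\mathbb F_n$ with a set of code positions. For $0\le j<M$, let $f_j\in\mathbb F_n[x]$ have the base-$n$ digits of $j$ as coefficients, with the lowest digit as constant term. Put
\[
S_j=\{(i,f_j(i)):0\le i<s_0\}.
\]

\begin{thm}\label{thm:explicit}
Assume (\ref{eq:reg}), $M\to\infty$ and $R=o(N^{1/3})$. Then the patterns $S_0,\dots,S_{M-1}$ attain (\ref{eq:main}).
\end{thm}

\begin{IEEEproof}
We verify (\ref{eq:hyp}). Let $g$ be the largest integer with $n^g<M$. For large $N$ we have $g<s_0<n$. The polynomials have degree at most $g$, so distinct patterns share at most $g$ points. For $1\le i\le g$, any $i$ points lie in at most $\lceil M/n^i\rceil\le2M/n^i$ patterns. Indeed, the points and the higher digits of $j$ determine its $i$ lowest digits.

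Fix $w\in\cW$ with $z_w\le C\kappa$. Let $U$ contain each position independently with probability $x=w/N-N^{-2/5}$, and let $\mathcal A_j$ be the event that $S_j$ catches $U$. On any $s_0$ positions, the likelihood ratio between $U$ and a uniform $w$-set is $e^{O(s_0N^{-2/5})}=1+o(1)$. Hence
\[
\mu:=\sum_j\Pr(\mathcal A_j)=(1+o(1))z_w .
\]

Let $I=S_j\cap S_{j'}$. The event that $S_{j'}$ catches $U\cup I$ contains $\mathcal A_{j'}$, is independent of $\mathcal A_j$, and has probability at most $x^{-|I|}\Pr(\mathcal A_{j'})$. Let $\Delta$ be the sum of $\Pr(\mathcal A_j\cap\mathcal A_{j'})$ over ordered pairs of distinct intersecting patterns. Then
\[
\Delta\le2\mu^2\sum_{i\ge1}\binom{s_0}{i}(xn)^{-i}=O(\mu^2\kappa^2/N)=o(\mu).
\]
Janson's inequality for general increasing events, due to Riordan and Warnke \cite[Thm.~1]{RW}, bounds the probability that no $\mathcal A_j$ occurs by $e^{-\mu+\Delta/2}$. By monotonicity, this probability is at least $u_w\Pr(|U|\le w)=(1-o(1))u_w$. This gives (\ref{eq:hyp}), and Lemma~\ref{lem:sum} applies.
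\end{IEEEproof}

\subsection{A fixed number of attempts}

For fixed $M$, the sizes of the patterns have to be optimized separately.

\begin{thm}\label{thm:fixed}
Fix $M$ and $0<\bar p<\tau<1/2$. Let $D/N\to2\tau$ with the parity of $D$ fixed. Put
\[
\theta_0=\frac{\tau p}{(1-\tau)\bar p},\qquad
A_0=\frac{2^{-ND_{KL}(\delta/2\,\|\,\bar p)}}{\sqrt{2\pi N\tau(1-\tau)}},
\]
and let $W_s$ be distributed as $2\,\mathrm{Bin}(s,\tau)-s$. Then
\[
\frac{p_e^*(M)}{A_0}\to\inf_{s_1,\dots,s_M\ge0}\ \sum_{k}\theta_0^{-k/2}\prod_{j=1}^M\Pr(W_{s_j}<k),
\]
where $k$ runs over the integers with the parity of $D$.
\end{thm}

\begin{IEEEproof}
Fix $k$ and let $w=(D+k)/2$. Then $P_w/A_0\to\theta_0^{-k/2}$. Given $|E|=w$, the error indicators on any fixed number of positions converge to independent Bernoulli$(\tau)$ variables.

For the upper bound, take disjoint patterns of sizes $s_1,\dots,s_M$. Then $u_w$ converges to the displayed product. It vanishes for $k\le-s_1$, and $P_w$ decays geometrically above $D/2$. So dominated convergence applies.

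For the lower bound, take optimal sets along a subsequence attaining the limit inferior. Pass to a further subsequence on which each size is constant or tends to infinity. In the second case the mean gain is $-(1-2\tau+o(1))|S|$. By Hoeffding's inequality, such a pattern succeeds with probability $o(1)$ for each fixed $k$. Applying Harris's inequality to the other patterns gives $\liminf u_w\ge\prod\Pr(W_{s_j}<k)$, where the product is over the constant sizes. Inserting factors with $s_j=0$ for the missing indices can only decrease the product. Fatou's lemma finishes the proof.
\end{IEEEproof}

\section{Channels with Memory}\label{sec:memory}

Let $(Z_i)$ be a stationary, irreducible and aperiodic Markov chain on a finite set, with transition matrix $T$. Position $i$ is in error when $\phi(Z_i)=1$, for a given $\{0,1\}$-valued function $\phi$. The patterns are still fixed in advance. Fix $\tau\in(0,1/2)$ and let $D=\lfloor2\tau N\rfloor$.

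We use the standard tilting of a chain \cite[Sec.~3.1]{DZ}. Let $2^{\psi(\sigma)}$ and $h$ be the Perron root and right eigenvector of the matrix $T(z,z')2^{\sigma\phi(z')}$. Let $Q_\sigma$ be the law of the stationary chain with transitions $T(z,z')2^{\sigma\phi(z')-\psi(\sigma)}h(z')/h(z)$. The function $\psi$ is analytic and convex, $\psi'(\sigma)$ is the error rate under $Q_\sigma$, and for fixed $\sigma$
\begin{equation}\label{eq:tilt}
Q_\sigma(z^N)=\Theta(1)\,\Pr(z^N)\,2^{\sigma|E|-N\psi(\sigma)} .
\end{equation}
We assume that $\psi'(0)<\tau=\psi'(\sigma_0)$ for some $\sigma_0>0$. Then $\psi'$ is strictly increasing. Put $Q=Q_{\sigma_0}$, $F_0=\sigma_0\tau-\psi(\sigma_0)$ and
\[
\beta=\sup\big\{b\ge0:\ \Ex_Q2^{bG(S)}\le1\text{ for all finite }S\big\}.
\]
By convexity and continuity, the condition holds exactly for $b\in[0,\beta]$. Singletons show that $\beta<\infty$. Since the chain mixes geometrically, the Doob martingale of $G(S)$ has increment bounds whose squares sum to $O(|S|)$. The Azuma-Hoeffding estimate gives $\log\Ex_Q2^{bG(S)}\le(-b(1-2\tau)+O(b^2))|S|$, so $\beta>0$.

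The next result is analogous to the zero-rate slope formula for memoryless sources in \cite{Verdu}.

\begin{thm}\label{thm:memory}
Under the above assumptions, the limit inferior and the limit superior of $-\frac1N\log p_e^*(\lfloor2^{N\bar R}\rfloor)$ as $N\to\infty$ are both
\[
F_0+\frac{\sigma_0}{2\beta}\bar R+o(\bar R)\qquad\text{as }\bar R\downarrow0 .
\]
\end{thm}

\begin{IEEEproof}
Fix $\eta\in(0,\beta)$, and let $\bar R$ be small in terms of $\eta$.

\emph{Converse.} Put $\zeta=\bar R/(2(\beta-\eta))$ and choose $\sigma$ with $\psi'(\sigma)=\tau+\zeta$. We may assume $0<\sigma-\sigma_0<\eta$. The event $\mathcal T$ that $|E|$ is within $N^{2/3}$ of $N(\tau+\zeta)$ has $Q_\sigma$-probability $1-o(1)$. On $\mathcal T$, convexity and (\ref{eq:tilt}) give $Q_\sigma/Q\le2^{\eta\zeta N+o(N)}$.

Success on $\mathcal T$ requires $G(S)\ge2\zeta N-o(N)$. For each $S$, this has $Q$-probability at most $2^{-2\beta\zeta N+o(N)}$. So under $Q_\sigma$, the probability that $\mathcal T$ occurs and some attempt succeeds is at most $2^{-\eta\zeta N+o(N)}\to0$. Changing back to the true law with (\ref{eq:tilt}), the limit superior is at most
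\[
\sigma(\tau+\zeta)-\psi(\sigma)\le F_0+(\sigma_0+\eta)\zeta .
\]

\emph{Achievability.} Put $\zeta=\bar R/(2(\beta+3\eta))$. Choose $n$ and $S^\circ\subseteq\{1,\dots,n\}$ with $\Ex_Q2^{(\beta+\eta)G(S^\circ)}>1$. Let $\varrho$ be the law of $G(S^\circ)$ under $Q$. Its mean is negative. So there is $b\in(0,\beta+\eta)$ with $\sum_g\varrho(g)2^{bg}=1$, and $\bar g:=\sum_gg\varrho(g)2^{bg}$ is positive. Fix $\eta'>0$ with $1-2\eta'\ge2^{-\eta\bar g}$.

Consider the disjoint translates $S^\circ+jn$ for $0\le j<\lfloor N/n\rfloor$. Call $E$ \emph{regular} if, for each $g$, at least a fraction $(1-\eta')\varrho(g)$ of them have gain $g$. By Azuma's inequality, $E$ is irregular with $Q$-probability $O(2^{-c_1N})$, where $c_1>0$ does not depend on $\bar R$.

Form a pattern as the union of $J=\lceil2\zeta N/\bar g\rceil$ translates, drawn uniformly without replacement. Suppose $E$ is regular. For small $\bar R$, each draw has gain $g$ with conditional probability at least $(1-2\eta')\varrho(g)$. By Cram\'er's theorem, $J$ independent samples from $\varrho$ sum to at least $J\bar g$ with probability $2^{-Jb\bar g+o(J)}$. So the pattern has gain at least $2\zeta N$ with probability at least $2^{-2\zeta(\beta+2\eta)N-o(N)}$.

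Use the empty pattern and $\lfloor2^{N\bar R}\rfloor-1$ independent patterns of this kind. A regular $E$ with $|E|\le D/2+\zeta N$ is then missed with doubly exponentially small probability. Any other failure has $|E|>D/2+\zeta N$, or has $|E|>D/2$ with $E$ irregular. By (\ref{eq:tilt}), these events have exponents at least $F_0+\sigma_0\zeta$ and $F_0+c_1$. The first is the smaller for small $\bar R$. Letting $\eta\downarrow0$ in both parts proves the theorem.
\end{IEEEproof}

For the basic burst channel, the slope has a closed form.

\begin{prop}
In Theorem~\ref{thm:memory}, let the states be $0$ and $1$, with $\phi(z)=z$. Suppose that $T$ has positive entries and $T_{01}+T_{10}\le1$. Then
\[
\beta=\log(T_{00}/T_{11})-\sigma_0 .
\]
\end{prop}

\begin{IEEEproof}
Write the transition matrix of $Q$ as $\mathbf Q=\chi I+(1-\chi)\Pi$, where both rows of $\Pi$ equal $(1-\tau,\tau)$. Tilting preserves the sign of the determinant, so $0\le\chi<1$. Put
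\[
x=\mathbf Q_{00}/\mathbf Q_{11}=2^{-\sigma_0}T_{00}/T_{11}.
\]
Then $1<x\le(1-\tau)/\tau$. The matrix $\mathbf Q\,\mathrm{diag}(2^{-b},2^b)$ has determinant $\chi$. Its trace equals $1+\chi$ at $2^b=x$ and is larger for $2^b>x$. In the latter case its Perron root exceeds $1$, so $\Ex_Q2^{bG(S)}>1$ for long intervals $S$. Thus $\beta\le\log x$.

Let $I_n=\Ex_Qx^{G(S)}$ for an interval $S$ of length $n$. Then $I_0=1$ and $I_1=(1-\tau)/x+\tau x\le1$. The Cayley-Hamilton theorem gives $I_{n+1}-I_n=\chi(I_n-I_{n-1})$, so $I_n\le1$ for all $n$. For a general $S$, the transition matrix between consecutive elements at distance $j\ge2$ is $\mathbf Q^j=\chi^{j-1}\mathbf Q+(1-\chi^{j-1})\Pi$. Hence $\Ex_Qx^{G(S)}$ is a convex combination of products of the $I_n$, and is at most $1$. Thus $\beta\ge\log x$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

For nondegenerate parameters on the $m$-SC, the least error probability of subexponentially many errors-and-erasures attempts has been determined up to a factor $1+o(1)$. When $M$ grows, patterns of a single size are asymptotically optimal. Graphs of polynomials provide such patterns whenever $M$ grows at most polynomially. For finite-state error processes, the exponent has been found to first order at low rate.

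Lemma~\ref{lem:poisson} needs patterns of size $o(N)$, so our method does not give the constant for exponentially many attempts. Exact results with reliability information, and the exponent with memory beyond first order, are natural next steps.

\end{document}
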